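\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{Resonant Coatings on a Diffusive Random--Matrix Wire:\\
The Conductance--Bandwidth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resonators placed between a disordered sample and its leads, and tuned to the disorder, can make the sample transparent at one frequency. We determine what they can achieve in a band of width $B$. We study the Gaussian random--matrix wire with $K$ slices of $N$ orbitals, for large fixed $K$ and $N\to\infty$. The band is centered at zero energy, and $B$ is below a fixed constant. Let $g$ be the bare conductance and $E_c$ the Thouless energy. We prove that the best band--averaged conductance, over all passive resonant coatings on $\nu=1$ or $2$ end faces, is of order $\min\{N,\,g[1+\ln_+(E_c/B)]\}$. For $1\ll\ln(E_c/B)\ll K$ it is asymptotic to $(\nu/2)\,g\ln(E_c/B)$. For general layered media with bounded hopping we assume a diffusive bound on one moment of order greater than four. We then show that the expected maximum of the energy--integrated conductance is at most a constant times its Thouless value.
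\end{abstract}

\section{Introduction and Motivation}

The conductance $g$ of a diffusive sample is, up to a factor $2\pi$, the number of its levels within one Thouless energy $E_c$ \cite{Tho}. Elattari, Kagalovsky and Weidenm\"uller \cite{EKW} used this relation to explain why light diffuses slowly through a resonant powder \cite{Alb}: resonances raise the level density and leave $g$ alone, so that $E_c$ must fall. They also considered resonances coupled to the leads. They expected these to have a strong effect on the conductance of a short sample, and only a weak one on that of a long sample. The couplings they had in mind were independent of the disorder.

Couplings can now be adapted to the disorder. Horodynski {\it et al.} \cite{Hor} showed that a suitably designed structure in front of a disordered waveguide opens all $N$ channels, and demonstrated the effect with microwaves. Their spectra show a resonance peak at the design frequency. So at a single frequency the conductance is not a property of the sample alone. This raises the question we address: how large can it be made on average over a band of width $B$, if any number of resonators may be used and the disorder is known exactly?

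For electrical circuits this is the broadband matching problem of Bode and Fano \cite{Fano}; see Refs.~\cite{Hel,MM} for its later development. That theory starts from the poles and zeros, or the full frequency response, of a given load. We know of no solution for a diffusive load. Related studies optimize the incident wavefront \cite{Hsu}, exploit a mirror symmetry \cite{Che}, or optimize the reservoirs of a periodically repeated sample \cite{BJLP}.

We treat the random--matrix wire of Refs.~\cite{IWZ,EKW}, with $K$ slices, in the limit $N\to\infty$. For $B\ge E_c$ no coating brings the average above a constant times $g$. For narrower bands around zero energy, and coatings on $\nu$ faces, the optimum is
\begin{equation}
\bar g_\nu(B)\simeq\frac{\nu}{2}\,g\,\ln\frac{E_c}{B},
\qquad 1\ll\ln\frac{E_c}{B}\ll K .
\label{law}
\end{equation}
We also prove an energy--integrated form of the first statement for any layered medium with bounded hopping that obeys a diffusive moment bound.

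Equation (\ref{law}) can be guessed as follows. A channel of transmission $T$ is opened by a mirror that raises the intensity inside the sample by a factor $1/T$. With a mirror on each face a factor $1/\sqrt T$ suffices. The dwell time becomes $1/(E_cT^{1/\nu})$, so the match survives over the band if $T>(B/E_c)^\nu$. By Dorokhov's distribution \cite{Dor}, about $(g/2)\ln(1/T)$ channels have transmission above $T$.

The difficulty is to show that no arrangement of resonators does better. Our only constraint on the coating is a sum rule, which says that the scattering states cannot fill any orbital more than once. To use it, we must represent the current by an operator of small trace. The usual representation is the commutator of the Hamiltonian with a function that rises from $0$ to $1$ over $\ell$ slices. It has size $1/\ell$ and gives only the ballistic bound. We replace the function by an {\it operator} that is exactly $0$ on one side and $1$ on the other, and whose commutator has size $1/\ell^2$. Minimizing commutators over such operators is the idea behind Voiculescu's quasicentral modulus \cite{Voi}. For the transmission eigenvalues we use Nazarov's method \cite{Naz}. A rigorous treatment of a single slice is given in Ref.~\cite{EKN}, and intensity profiles of eigenchannels are studied in Ref.~\cite{Davy}.

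Section \ref{model} defines the model and states the theorems. In Section \ref{wide} we construct the cutoff and apply it to the simplest quantity, the conductance integrated over all energies. Section \ref{free} collects the properties of the Gaussian wire, and Section \ref{band} derives the bandwidth law. We conclude in Section \ref{concl}.

\section{The model}
\label{model}

A {\it sample} is a Hermitian matrix $H$ on $K$ slices $\mathbb C^N$ in which only neighboring slices are coupled. We write $\Pi_x$ for the projection onto slice $x$ and put $\chi_a=\sum_{x>a}\Pi_x$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Scalar products are antilinear in the first argument, and $\hbar=1$.

A {\it coating} of the left face consists of
\begin{itemize}
\item any finite number of resonant levels, with arbitrary Hermitian couplings among themselves and to slice $1$;
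\item an arbitrary Hermitian change of the block $H_{11}$;
\item any finite number of lead channels, coupled to these levels and to slice $1$ by an arbitrary energy--independent matrix $\mathbf W_L$.
\end{itemize}
A coating of the right face is defined in the same way with slice $K$. The two coatings are not coupled to each other. Both may depend on $H$ and may break time--reversal symmetry. With $\mathbf H$ the total Hamiltonian and $\mathbf W=(\mathbf W_L,\mathbf W_R)$, we put
\begin{equation}
\bG(E)=\Big(E-\mathbf H+\tfrac i2\mathbf W\mathbf W^*\Big)^{-1},\qquad
\st_c=-i\mathbf W_R^*\bG\mathbf W_L,\qquad g_c(E)=\|\st_c\|_2^2 .
\end{equation}
These exist for all but finitely many real $E$, and $\st_c$ is a block of the unitary scattering matrix $1-i\mathbf W^*\bG\mathbf W$. Absorption in a coating amounts to extra channels that are not counted, so our upper bounds cover it.

\begin{theorem}
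\label{T1}
Let $H$ be a random bounded Hermitian operator on $\ell^2(\mathbb Z;\mathbb C^N)$, with any $N\ge1$, that couples only neighboring slices and has $\|H_{x,x+1}\|\le1$. Suppose that for some $q>4$ and $\cD\ge1$, and all $x$ and $t\ge0$,
\begin{equation}
\frac1N\,\mathbb E\sum_y|y-x|^q\,\|\Pi_ye^{-itH}\Pi_x\|_2^2\le(1+\cD t)^{q/2}.
\label{moment}
\end{equation}
Then the sample formed by the slices $1,\dots,K$, with $K\ge6$, satisfies
\begin{equation}
\mathbb E\,\sup_{\rm coatings}\int_{\mathbb R}g_c(E)\,dE\le C_q\,\frac{\cD}{K^2}\,NK ,
\end{equation}
where $C_q$ depends only on $q$.
\end{theorem}

The right--hand side is the Thouless energy times the number of levels. A slice may be the cross section of a bar in any dimension.

The {\it Gaussian wire} \cite{IWZ,EKW} has independent blocks. The block $H_{xx}$ belongs to the GOE, with off--diagonal variance $\lambda^2/N$. The block $H_{x,x+1}$ has independent real centered Gaussian entries of variance $p^2/N$. We fix $0<p\le1/2$ and choose units with $\lambda^2+2p^2=1$. A {\it bare} face has no resonant levels, an unchanged end block, and $N$ channels with the real coupling $W_L=\sqrt2\,p\,\Pi_1$ or $W_R=\sqrt2\,p\,\Pi_K$. We put
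\begin{equation}
\cD=2p^2,\qquad E_c=\frac{\cD}{(K+1)^2},\qquad g=\frac{4p^2N}{K+1}=2N(K+1)E_c .
\end{equation}
We shall see that $g$ is, to leading order in $N$, the conductance of the bare wire at $E=0$. Our main object is
\begin{equation}
\bar g_\nu(B)=\sup\frac1B\int_{-B/2}^{B/2}g_c(E)\,dE .
\end{equation}
For $\nu=2$ the supremum is over all pairs of coatings. For $\nu=1$ the right face stays bare.

\begin{theorem}
\label{T2}
There are positive constants $c,C,K_0$, depending only on $p$, with the following property. For each $K\ge K_0$, almost surely for all sufficiently large $N$, the Gaussian wire satisfies (a)--(c) for $\nu=1,2$ and all $B$ in the stated ranges.

(a) For any coatings, the average of $g_c$ over any interval of width $B\ge E_c$ is at most $Cg$.

(b) If $L=\ln(E_c/B)$ lies in $[2,cK]$, then
\begin{equation}
\frac\nu2L-C\Big(1+\frac{L^3}{K^2}\Big)\le\frac{\bar g_\nu(B)}{g}
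\le\frac\nu2(L+3\ln L)+C\Big(1+\frac{L^3}{K^2}\Big).
\label{sharp}
\end{equation}

(c) For $0<B\le c$, the ratio of $\bar g_\nu(B)$ to $\min\{N,\,g[1+\ln_+(E_c/B)]\}$ lies between $1/C$ and $C$.
\end{theorem}

The model of Ref.~\cite{EKW} also has $m$ resonant levels in each slice, with $m$ fixed. At each energy those in the interior change $\st_c$ by a matrix of rank at most $mK$, and hence change $g_c$ by at most $mK$. Since $g$ is proportional to $N$, Theorem \ref{T2} holds in their presence, however they are tuned. We therefore omit them.

We call a vector $\psi$ on the sample a {\it solution} at the real energy $E$ if $\Pi_x(H-E)\psi=0$ for $1<x<K$. For two solutions at the same energy,
\begin{equation}
j(u,\psi)=\la u,i[H,\chi_a]\psi\ra
\end{equation}
is independent of $a\in\{1,\dots,K-1\}$. The current of $\psi$ is $j(\psi)=j(\psi,\psi)=2\im\la\chi_a\psi,H\psi\ra$.

Let $\Psi(E)$ be the restriction of $\bG(E)\mathbf W_L$ to the sample. Its columns are solutions, and current conservation gives $j(\Psi a)=\|\st_ca\|^2\le\|a\|^2$ for every vector $a$ of incident amplitudes. A solution that vanishes on slice $1$ carries no current, so $g_c\le N$. Next,
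$\bG\mathbf W\mathbf W^*\bG^*=\bG^*\mathbf W\mathbf W^*\bG=-2\im\bG$,
and $-\la f,\bG(z)f\ra$ is a Herglotz function of total mass $\|f\|^2$. This yields the sum rules
\begin{equation}
\int\Psi\Psi^*\,dE\le2\pi,\qquad\int\bG^*\mathbf W\mathbf W^*\bG\,dE\le2\pi .
\label{sum}
\end{equation}
All our upper bounds follow from the first of these, in the following form.

\begin{lemma}
\label{dual}
Let $\Lambda\ge0$ be an operator on the sample that does not depend on $E$. Suppose that for almost every $E$ in an interval $I$ we have $j(\Psi a)\le\la\Psi a,\Lambda\Psi a\ra$ for all $a$ in some subspace of codimension at most $k$. Then $\int_Ig_c\,dE\le k|I|+2\pi\tr\Lambda$. For $k=0$ one may take $I=\mathbb R$ and omit the first term.
\end{lemma}

\begin{proof}
The matrix $\st_c^*\st_c-\Psi^*\Lambda\Psi$ has at most $k$ positive eigenvalues, none larger than $1$. Thus $g_c\le k+\tr\Lambda\Psi\Psi^*$. Now integrate and use Eq.~(\ref{sum}).
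\end{proof}

\section{Integrated Conductance of a Diffusive Sample}
\label{wide}

A {\it switch} in the layer of slices $(a,b]$ is an operator $0\le A\le1$ that equals $0$ on the slices $x\le a$ and $1$ on the slices $x>b$. Its commutator with $H$ is supported on the slices $a,\dots,b+1$. If the layer contains neither end slice, $A-\chi_a$ is supported where solutions obey the wave equation. Hence
\begin{equation}
j(u,\psi)=\la u,i[H,A]\psi\ra
\label{jA}
\end{equation}
for all solutions at a common energy, whatever that energy is.

We build switches on an infinite wire, by recursion on the thickness of the layer. Take the layer $(0,4\ell]$, and let $A_-$ and $A_+$ be switches in $(0,\ell]$ and $(3\ell,4\ell]$. The operator $\Phi=A_--A_+$ satisfies $0\le\Phi\le1$. It equals $1$ on $(\ell,3\ell]$ and $0$ outside the layer. With $\chi=\chi_{2\ell}$, $U_t=e^{-itH}$ and a time $\tau>0$, define
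\begin{equation}
\bar\chi=\frac1\tau\int_0^\tau U_t^*\chi U_t\,dt,\qquad
A=\chi+\Phi(\bar\chi-\chi)\Phi .
\label{rec}
\end{equation}
Since $\Phi$ commutes with $\chi$, we have $A=(1-\Phi^2)\chi+\Phi\bar\chi\Phi$. So $A$ is a switch in $(0,4\ell]$.

The commutator $[H,\Phi]$ is supported on the union $F$ of the disjoint sets $F_-=[0,\ell+1]$ and $F_+=[3\ell,4\ell+1]$. Put $\Delta=\Pi_F(\bar\chi-\chi)$, so that $\|\Delta\|\le1$. Since $\Phi[H,\chi]\Phi=[H,\chi]$, the commutator with the sharp step cancels:
\begin{equation}
[H,A]=\Phi[H,\bar\chi]\Phi+[H,\Phi]\Delta\Phi+\Phi\Delta^*[H,\Phi].
\label{comm}
\end{equation}
The first term has norm at most $1/\tau$, because $i[H,\bar\chi]=(U_\tau^*\chi U_\tau-\chi)/\tau$. The other two contain $\Delta$, which is the time average of
\begin{equation}
\Pi_{F_-}U_t^*\chi U_t-\Pi_{F_+}U_t^*(1-\chi)U_t .
\label{Delta}
\end{equation}
It involves only amplitudes for travelling at least $\ell$ slices in a time $t\le\tau$. In a diffusive medium these are small up to $\tau\sim\ell^2/\cD$.

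\begin{proof}[Proof of Theorem \ref{T1}]
Let $n\ge1$ be the largest integer with $4^n\le K-2$. Since $q>4$, we can fix $M>16$ with $M(16/M)^{q/4}<1$. Put $\tau_k=16^n/(\cD M^k)$, and let $k_0\le n$ be the first index with $\cD\tau_k<1$.

A switch of level $k$ lives in a layer of $4^{n-k}$ slices. For $k<k_0$ it is given by Eq.~(\ref{rec}), with $\tau=\tau_k$ and with $A_\pm$ of level $k+1$. At level $k_0$ it is a sharp step, whose commutator has norm at most $1\le1/\tau_{k_0}$. At every level the commutator is therefore a main term of norm at most $1/\tau_k$ plus a remainder. The remainder consists of the last two terms of Eq.~(\ref{comm}), and is zero at level $k_0$.

For $k<k_0$ we have $\ell=4^{n-k-1}$, $|F|\le6\ell$ and $\cD\tau_k\ge1$. The rank of $\Delta$ is at most $N|F|$. Equations (\ref{moment}) and (\ref{Delta}) and Markov's inequality give
\begin{equation}
\mathbb E\|\Delta\|_1\le\big(N|F|\,\mathbb E\|\Delta\|_2^2\big)^{1/2}
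\le N|F|\Big(\frac{2\cD\tau_k}{\ell^2}\Big)^{q/4}
\le C_qN4^{n-k}\Big(\frac{16}M\Big)^{kq/4}=:d_k .
\end{equation}
Let $e_k$ be the largest expected trace norm of a remainder of level $k$. Splitting $[H,A_\pm]$ into main terms and remainders, we get $e_k\le4d_k/\tau_{k+1}+4e_{k+1}$. Hence
\begin{equation}
e_0\le C_q\frac{\cD N}{4^n}\sum_{k\ge0}\Big[M\Big(\frac{16}M\Big)^{q/4}\Big]^k\le C_q'\frac{\cD N}K .
\end{equation}
The main term of level $0$ has trace norm at most $N4^n/\tau_0=\cD N/4^n$. So the switch in $(1,4^n+1]$ has $\mathbb E\|[H,A]\|_1\le C_q''\cD N/K$. By Eq.~(\ref{jA}), Lemma \ref{dual} applies to every pair of coatings with $k=0$ and $\Lambda=|i[H,A]|$.
\end{proof}

To resolve individual bands we need a bound in operator norm. Let $X=\sum_xx\,\Pi_x$.

\begin{lemma}
\label{switch}
Suppose that on an infinite wire $\|[H,\chi_a]\|\le\kappa_0$ for all $a$, and $\|[X,U_t]\|\le\sqrt{8\cD t}$ for all $t\ge0$. Then every layer of $4^n$ slices carries a switch with $\|[H,A]\|\le(2^{22}\cD+\kappa_0)\,16^{-n}$.
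\end{lemma}

\begin{proof}
Let $P$ and $P'$ project onto the slices $x\le a$ and $x\ge a+\ell$. For $U=U_{\pm t}$,
\[
PUP'=-\int_0^\infty e^{sX}P\,[X,U]\,P'e^{-sX}\,ds ,
\]
so $\|PUP'\|\le\sqrt{8\cD t}/\ell$. By Eq.~(\ref{Delta}), $\|\Delta\|\le2\sqrt{8\cD\tau}/\ell$. We start from sharp steps in layers of one slice. In each step of the recursion we take $\tau=\ell^2/(2^{17}\cD)$, so that $\|\Delta\|\le1/64$.

Let $\kappa_n$ be the supremum of the resulting commutator norms for layers of $4^n$ slices. The two parts of $[H,\Phi]$ have disjoint supports, so Eq.~(\ref{comm}) gives $\kappa_n\le1/\tau+\kappa_{n-1}/32$. With $\ell=4^{n-1}$ this reads $16^n\kappa_n\le2^{21}\cD+\frac12\,16^{n-1}\kappa_{n-1}$, and the claim follows.
\end{proof}

\section{The Gaussian Wire for Large $N$}
\label{free}

From now on constants depend only on $p$ and may change from line to line. For the bare wire at $E=0$ we write
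\begin{equation}
D=-H+ip^2(\Pi_1+\Pi_K),\qquad G=D^{-1},\qquad\st=-iW_R^*GW_L .
\end{equation}
Let $T_1,\dots,T_N$ be the eigenvalues of $\st^*\st$, and let $\cN(\gamma)$ be the number of them that exceed $1/\gamma$.

\begin{lemma}
\label{inputs}
There is $c_1>0$ such that, for each sufficiently large $K$, the following statements hold almost surely for all sufficiently large $N$.

(i) $\|H\|\le3$. Every layer of $\ell=4^n$ slices that contains neither end slice carries a switch with $\|[H,A]\|\le C/\ell^2$.

(ii) $\im\tr(H-E-iE_c)^{-1}\le CNK$ for all real $E$.

(iii) $\|G\|\le C/E_c$. The conductance of the bare wire is at least $g/2$ for $|E|\le c_1$.

(iv) For $1\le\gamma\le e^{c_1K}$,
\begin{equation}
\cN(\gamma)=g\Big[\tfrac12\ln\gamma+O\Big(1+\frac{\ln^3\gamma}{K^2}\Big)\Big],
\label{count}
\end{equation}
\begin{equation}
\tr\Pi_xG^*W_R(1+\gamma\st\st^*)^{-1}W_R^*G\le\frac{CN}\gamma
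\qquad\text{for }x\le\frac K{1+\ln\gamma}.
\label{profile}
\end{equation}
The mirror image of Eq.~(\ref{profile}) holds at the right end.
\end{lemma}

The rest of this section proves the lemma. We use one external result, the strong convergence theorem of Haagerup and Thorbj{\o}rnsen in the real form due to Schultz \cite{Sch}. It concerns finitely many independent real symmetric and imaginary antisymmetric Gaussian matrices. Almost surely, the norm and the normalized trace of every polynomial in them converge to those of the same polynomial in free semicircular elements. As usual this extends to polynomials with matrix coefficients. It covers our hopping blocks, which are sums of independent symmetric and antisymmetric parts.

The limit has a standard concrete form \cite{NS}. Put $s_{xx}=\lambda^2$ and $s_{x,x\pm1}=p^2$; these are the transition probabilities of a random walk. Take an orthonormal basis labelled by the finite paths $\omega=(x_0,\dots,x_n)$ of this walk that stay in the wire. Let $\Pi_x$ project onto the paths that end at $x$, and put
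\begin{equation}
V\omega=\sum_y\sqrt{s_{x_ny}}\;(\omega,y),\qquad H=V+V^* .
\end{equation}
We write $\la P\ra_x$ for the diagonal element of $P$ at the one--point path $(x)$. By Wick's formula, $\la P\ra_x$ and $\lim N^{-1}\tr\Pi_xP$ are the same sum over non--crossing pairings. The one--point paths are cyclic for $H$ and the $\Pi_x$. So this is the GNS representation of the limiting trace, which is faithful, and it gives the limiting norms too.

Thus norms and traces converge for every polynomial in $H$ and the $\Pi_x$ that is compressed to finitely many slices. On the finite wire the same holds for inverses that exist in the limit, uniformly for parameters in compact sets. It therefore suffices to work on the path space.

\medskip\noindent{\it Proof of (i).}
We have $\|V\|\le1$. On the infinite wire $V$ is an isometry, and $V'=[X,V]$ satisfies $V^*V'=0$ and $V'^*V'=2p^2=\cD$. On $\ker V^*$ the spectral measure of $V+V^*$ is the semicircle law, with density $\rho(E)=\sqrt{4-E^2}/2\pi\le1/\pi$. Therefore $V'^*f(H)V'=\cD\int f\rho\,dE$. For $Y=\int_0^tU_s^*V'U_s\,ds$, Plancherel's formula now gives
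\begin{equation}
Y^*Y=\cD\int\rho(E)\,\Big|\int_0^te^{is(E-H)}ds\Big|^2dE\le2\cD t .
\end{equation}
Since $[X,H]=V'-V'^*$, we have $U_t^*[X,U_t]=-i(Y-Y^*)$. So Lemma \ref{switch} applies.

By Eq.~(\ref{rec}) and induction, the part of the switch inside its layer is a norm limit of polynomials compressed to that layer. Choose a self--adjoint one within distance $\epsilon$. Evaluate it at finite $N$, after extending the sample by independent slices if necessary. For large $N$ its spectrum lies in $[-2\epsilon,1+2\epsilon]$. Truncating the spectrum to $[0,1]$ gives a switch whose commutator exceeds the limiting bound by $O(\epsilon)$. For fixed $K$ there are only finitely many layers.

\medskip\noindent{\it Proof of (ii).}
The paths that start at $x$ form a tree, and its branch at $(x,y)$ is a copy of the tree rooted at $(y)$. By the Schur complement formula, $m_x=\la(H-z)^{-1}\ra_x$ satisfies $-1/m_x=z+\sum_ys_{xy}m_y$ for $\im z>0$. Taking imaginary parts gives $|m_x|\le1/\lambda$. At fixed $\im z$, the convergence of the normalized trace is uniform in $\re z$.

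\medskip\noindent{\it Proof of (iii).}
On the finite wire $V^*V=1-p^2(\Pi_1+\Pi_K)$. For $|E|<2$ let $\zeta=(E-i\sqrt{4-E^2})/2$, so that $|\zeta|=1$. Then
\begin{equation}
E-H-p^2\zeta(\Pi_1+\Pi_K)=\zeta^{-1}(1-\zeta V^*)(1-\zeta V).
\label{factor}
\end{equation}
The number $\|V^n\|^2$ is the largest probability that the walk stays in the wire for $n$ steps. The mean exit time is at most $1/(4E_c)$. By Markov's inequality $\|V^n\|\le1/2$ for $n=\lceil1/E_c\rceil$, and so $R:=\sum_n\|V^n\|\le4/E_c$. In particular the operator (\ref{factor}) is invertible.

At $E=0$ put $Q=-iV$, so that $G=-i(1-Q)^{-1}(1+Q^*)^{-1}$. We use the identity
\[
2(1-Q)^{-1}(1+Q^*)^{-1}=(1+Q^*)^{-1}+(1-Q)^{-1}Q+(1-Q)^{-1}(1-QQ^*)(1+Q^*)^{-1}.
\]
From $0\le1-QQ^*\le2\re(1\mp Q)$ we get $\|(1\mp Q)^{-1}(1-QQ^*)^{1/2}\|^2\le2R$. The three terms on the right thus have norms at most $R$, $R$ and $2R$. Hence $\|G\|\le2R$.

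Let $G_\zeta$ be the inverse of the operator (\ref{factor}). It maps the path $(1)$ to $\sum_n\zeta^{n+1}V^n(1)$. So $\la G_\zeta^*\Pi_KG_\zeta\ra_1$ is the mean number of visits to $K$ before exit, which is $1/[p^2(K+1)]$. Now replace $\zeta$ by $-i$, at one end and then at the other. The diagonal end blocks of the resolvent are bounded by a constant, because of the dissipation there. For small $E$ each replacement therefore preserves invertibility, and multiplies the $(K,1)$ block on one side by $1+O(E)$. So the bare conductance is $g[1+O(E)]$ in the limit.

\medskip\noindent{\it Proof of (iv).}
Let $\alpha=\sqrt\gamma$. The self--adjoint operator
\begin{equation}
\mathcal M=\begin{pmatrix}\alpha W_RW_R^*&D^*\\ D&-\alpha W_LW_L^*\end{pmatrix}
\end{equation}
is invertible, and block elimination gives
\begin{align*}
(\mathcal M^{-1})_{11}&=\alpha\,GW_L(1+\gamma\st^*\st)^{-1}W_L^*G^*,\\
(\mathcal M^{-1})_{22}&=-\alpha\,G^*W_R(1+\gamma\st\st^*)^{-1}W_R^*G .
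\end{align*}
We can therefore write, with $u_x,v_x\ge0$,
\[
\mathcal G_x=\la\mathcal M^{-1}\ra_x=
\begin{pmatrix}2\alpha u_x&-i\mu_x\\ i\bar\mu_x&-2\alpha v_x\end{pmatrix},
\qquad r_x^2=4\gamma u_xv_x+|\mu_x|^2 .
\]
The tree recursion now reads $\mathcal G_x^{-1}=b_x-\sum_ys_{xy}\sigma_1\mathcal G_y\sigma_1$. Here $\sigma_1$ is the Pauli matrix and $b_x$ contains the lead terms of $\mathcal M$ on slice $x$. The recursion holds for $\mathcal M+i\epsilon$, and for $\epsilon=0$ by norm continuity. In components it says that $r_x>0$ and, for $1\le x\le K$,
\begin{equation}
(u_x,v_x,\mu_x)=r_x^2\sum_{y=x-1}^{x+1}s_{xy}\,(u_y,v_y,\bar\mu_y).
\label{dyson}
\end{equation}
The leads supply the boundary values $(1,0,1)$ at $y=0$ and $(0,1,1)$ at $y=K+1$.

Equation (\ref{dyson}) shows that $u+v>0$ everywhere. It also shows that $|\mu-u-v|/(u+v)$ is at each site at most a weighted average of its values at $x-1,x,x+1$, with positive weights. This function vanishes at both ends, so $\mu=u+v$.

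Define $\vartheta>0$ by $\gamma=\sinh^2(\vartheta/2)$. Then $r_x^2=(u_x+e^\vartheta v_x)(u_x+e^{-\vartheta}v_x)$, and we may write $u_x+e^{\pm\vartheta}v_x=r_xe^{\pm\varphi_x}$. The boundary values are $r_0=r_{K+1}=1$, $\varphi_0=0$ and $\varphi_{K+1}=\vartheta$. The two functions $r_xe^{\pm\varphi_x}$ solve the same three--term recurrence. Their Wronskian is therefore constant, and Eq.~(\ref{dyson}) becomes
\begin{equation}
r_xr_{x+1}\sinh(\varphi_{x+1}-\varphi_x)=w,\qquad
1=\lambda^2r_x^2+p^2\sum_\pm\sqrt{r_x^2r_{x\pm1}^2+w^2},
\label{geo}
\end{equation}
with a constant $w>0$.

Put $\theta=\vartheta/(K+1)$, which is small if $c_1$ is small and $K$ is large. The second equation gives $r_x^2\le\lambda^{-2}\le2$. The smallest increment of $\varphi$ is at most $\theta$, so $w\le2\sinh\theta$. Let $r_-\le1\le r_+$ be the extreme values of $r_x$. If $r_+>1$, the second equation at the maximum gives $r_+r_-\le1$; this also holds if $r_+=1$. If $r_-<1$, the same equation at the minimum then gives $1\le\lambda^2r_-^2+2p^2\sqrt{1+w^2}$. Hence $r_x=1+O(\theta^2)$ for all $x$. The first equation now yields
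\begin{equation}
w=\theta\,[1+O(\theta^2)],\qquad\varphi_x\le2x\theta .
\end{equation}
Thus $v_x=r_x\sinh\varphi_x/\sinh\vartheta\le Ce^{2x\theta}/\gamma$. Since $\vartheta=\ln\gamma+O(1)$, this proves Eq.~(\ref{profile}).

Next, $N^{-1}\sum_nT_n/(1+\gamma T_n)$ converges to $4p^2v_1=4p^2w/\sinh\vartheta$. Up to a term $o(N)$ we therefore have
\[
f(\gamma):=\sum_n\frac{\gamma T_n}{1+\gamma T_n}
=\frac g2\,\vartheta\tanh\frac\vartheta2\;[1+O(\theta^2)] .
\]
So $f$ obeys the estimate claimed for $\cN$ in Eq.~(\ref{count}). For $y\ge0$,
\[
\Big|\frac y{1+y}-1_{y>1}\Big|\le\min\Big(y,\frac1y\Big)\le6\Big(\frac{2y}{1+2y}-\frac y{1+y}\Big).
\]
Hence $|\cN(\gamma)-f(\gamma)|\le6[f(2\gamma)-f(\gamma)]$, which proves Eq.~(\ref{count}). The mirror statement follows from the reflection symmetry of the ensemble. \qed

\section{Conductance in a Band of Given Width}
\label{band}

We now prove Theorem \ref{T2}. We fix a realization for which Lemma \ref{inputs} holds and all hopping blocks are invertible. The argument is deterministic from here on.

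\subsection*{Bands wider than the Thouless energy}

Let $\ell$ be the largest power of $4$ not exceeding $K/8$. Take switches $A_-$, $A$, $A_+$ from Lemma \ref{inputs}(i) in the layers $(\ell,2\ell]$, $(3\ell,4\ell]$, $(5\ell,6\ell]$. Put $\Phi=A_--A_+$ and $J=i[H,A]$. Then $\Phi$ vanishes on the end slices, $J=\Phi J\Phi$, and $\|J\|\le CE_c$.

Fix a real $E_0$ and define
\[
\mathcal R=(H-E_0-iE_c)^{-1},\qquad Z=[H,\Phi]-iE_c\Phi,\qquad\cJ=\mathcal R^*J\mathcal R .
\]
We have $\|Z\|\le CE_c$. By Lemma \ref{inputs}(ii), $\|\cJ\|_1\le\|J\|\,\|\mathcal R\|_2^2\le CNK$. A solution $\psi$ at energy $E_0+\delta$ satisfies $\Phi\psi=\mathcal R(Z+\delta\Phi)\psi$. Equation (\ref{jA}) therefore gives
\begin{equation}
j(\psi)=\la(Z+\delta\Phi)\psi,\cJ(Z+\delta\Phi)\psi\ra .
\label{rep}
\end{equation}
For $|\delta|\le E_c$ this is at most $\la\psi,\Lambda\psi\ra$ with $\Lambda=2Z^*|\cJ|Z+2E_c^2\Phi|\cJ|\Phi$. We have $\tr\Lambda\le CE_c^2NK\le CgE_c$. By Lemma \ref{dual}, the integral of $g_c$ over any interval of length $2E_c$ is at most $CgE_c$. This proves part (a).

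\subsection*{Narrow bands: the upper bound}

We first bound the current at zero energy. The zero--energy solutions form the space $\cS_2$ of vectors
\[
\phi=G(W_La_L+W_Ra_R),\qquad a=(a_L,a_R)\in\mathbb C^{2N}.
\]
Those with $a_R=0$ form the subspace $\cS_1$. The current is $j(\phi)=\|b_R\|^2-\|a_R\|^2$, where $b_R=a_R-iW_R^*\phi$ is the wave leaving on the right. In the bases of transmission eigenchannels, $b_{R,n}=\sqrt{T_n}\,a_{L,n}+\sqrt{1-T_n}\,a_{R,n}$. So $j$ is a direct sum of $2\times2$ forms in $(a_{L,n},a_{R,n})$, with eigenvalues $\pm\sqrt{T_n}$. On $\cS_1$ it equals $\sum_nT_n|a_{L,n}|^2$.

\begin{lemma}
\label{zero}
Let $\gamma\ge1$ and $K^6\gamma\le e^{c_1K}$. There is an operator $\Lambda\ge0$ with
\begin{equation}
\tr\Lambda\le CgE_c(1+\ln\gamma)^3\,\gamma^{-1/\nu}
\end{equation}
such that $j(\phi)\le\la\phi,\Lambda\phi\ra$ on a subspace of $\cS_\nu$ of codimension at most $\cN(\gamma)$.
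\end{lemma}

\begin{proof}
For $h\in\mathbb C^N$, the vector $u=G^*W_Rh$ is a zero--energy solution. Evaluating the current between slices $1$ and $2$, we find for every $\phi\in\cS_2$
\[
j(u,\phi)=i\la u,[D,\Pi_1]\phi\ra=-i\la u,W_La_L\ra=\la h,\st a_L\ra .
\]
Let $\ell$ be the largest power of $4$ with $3\ell\le K/(1+\ln\gamma)$. Take a switch $A$ from Lemma \ref{inputs}(i) in $(1,\ell+1]$, and put $J_\gamma=i[H,A]$. By Eq.~(\ref{jA}), $\st a_L=W_R^*GJ_\gamma\phi$. It follows that
\[
\sum_n\frac{T_n|a_{L,n}|^2}{1+\gamma T_n}=\la\phi,\Lambda^L_\gamma\phi\ra,\qquad
\Lambda^L_\gamma=J_\gamma G^*W_R(1+\gamma\st\st^*)^{-1}W_R^*GJ_\gamma .
\]
The operator $J_\gamma$ has norm at most $C/\ell^2$. It is supported on the first $\ell+2$ slices, where Eq.~(\ref{profile}) applies. Therefore
\begin{equation}
\tr\Lambda^L_\gamma\le\frac{CN}{\ell^3\gamma}\le CgE_c\,\frac{(1+\ln\gamma)^3}\gamma .
\label{trace}
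\end{equation}
The mirror construction gives an operator $\Lambda^R_\gamma$ for the amplitudes $a_{R,n}$.

For $\nu=1$ we require $a_{L,n}=0$ whenever $T_n>1/\gamma$, and take $\Lambda=2\Lambda^L_\gamma$.

For $\nu=2$ we require that the component of positive current vanish whenever $T_n>1/\gamma$. Then
\[
j(\phi)\le\sum_{T_n\le1/\gamma}\sqrt{T_n}\,\big(|a_{L,n}|^2+|a_{R,n}|^2\big).
\]
Put $\gamma_k=4^k\gamma$, and let $k_0$ be the least integer with $4^{k_0}\ge K^6$. If $1/\gamma_{k+1}<T\le1/\gamma_k$, then $\sqrt T\le4\sqrt{\gamma_k}\,T/(1+\gamma_kT)$. If $T\le1/\gamma_{k_0}$, then $\sqrt T\le K^{-3}\gamma^{-1/2}$. Finally, $2p^2\|a\|^2=\|(\Pi_1+\Pi_K)D\phi\|^2$. So we may take
\[
\Lambda=4\sum_{k<k_0}\sqrt{\gamma_k}\,\big(\Lambda^L_{\gamma_k}+\Lambda^R_{\gamma_k}\big)
+\frac{D^*(\Pi_1+\Pi_K)D}{2p^2K^3\sqrt\gamma}.
\]
The trace bound follows from Eq.~(\ref{trace}) and from $N/K^3\le CgE_c$.
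\end{proof}

Now let $B\le E_c$ and $|E|\le B/2$. Let $\psi$ be a scattering state, in the range of $\Psi(E)$, of a wire coated on $\nu$ faces. The vector $(E+D)\psi$ is supported on the coated end slices. Hence
\[
\phi=G(E+D)\psi=(1+EG)\psi
\]
belongs to $\cS_\nu$.

We compare $j(\psi)$ with $j(\phi)$ by means of Eq.~(\ref{rep}), taking $E_0=0$. Both currents have the form $\la(Z+EY)\psi,\cJ(Z+EY)\psi\ra$, with $Y=\Phi$ for $\psi$ and $Y=ZG$ for $\phi$. By Lemma \ref{inputs}(iii), $\|Y\|\le C$ in both cases. Such a form differs from $\la Z\psi,\cJ Z\psi\ra$ by at most
\[
B\,\big\la\psi,\big(E_c^{-1}Z^*|\cJ|Z+2E_c\,Y^*|\cJ|Y\big)\psi\big\ra .
\]
Thus $j(\psi)\le j(\phi)+B\la\psi,\Lambda'\psi\ra$, where $\Lambda'\ge0$ is independent of $E$ and $\tr\Lambda'\le CE_cNK\le Cg$.

If $\phi$ lies in the subspace of Lemma \ref{zero}, it follows that
\[
j(\psi)\le\big\la\psi,\big(2\Lambda+2B^2G^*\Lambda G+B\Lambda'\big)\psi\big\ra .
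\]
This imposes at most $\cN(\gamma)$ linear conditions on the incident amplitudes. Since $B\|G\|\le C$, Lemma \ref{dual} gives
\begin{equation}
\bar g_\nu(B)\le\cN(\gamma)+Cg\,\frac{E_c}B\,(1+\ln\gamma)^3\gamma^{-1/\nu}+Cg .
\end{equation}
We choose $\gamma=(L^3e^L)^\nu$, which is admissible for $2\le L\le cK$ if $c$ is small and $K$ is large. The middle term is then at most $Cg$, and Eq.~(\ref{count}) yields the upper bound in Eq.~(\ref{sharp}).

\subsection*{Narrow bands: a nearly optimal coating}

All $T_n$ are positive, because the hopping blocks are invertible. In each eigenchannel take the eigenvector of the form $j$ on $\cS_\nu$ with the positive eigenvalue $T_n^{1/\nu}$, and normalize it to unit current. This gives solutions $\phi_1,\dots,\phi_N$ with $j(\phi_n,\phi_{n'})=\delta_{nn'}$. For $W=(W_L,W_R)$ we have $\|GW\|^2=2\|\im G\|\le C/E_c$. Hence
\begin{equation}
\|\phi_n\|^2\le\frac{C}{E_c\,T_n^{1/\nu}} .
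\label{stored}
\end{equation}

The current is positive definite on the span of the $\phi_n$. So $\Pi_1$ and $\Pi_K$ map this span bijectively onto the end slices. We define matrices $\Sigma_L$ and $\Sigma_R$ on those slices by requiring, on the span,
\[
\Sigma_L^*\Pi_1\phi=-\Pi_1H\phi,\qquad\Sigma_R\Pi_K\phi=-\Pi_KH\phi .
\]
Then $j(\phi)=-2\im\la\phi,\Sigma_L\phi\ra=-2\im\la\phi,\Sigma_R\phi\ra$, so both matrices have negative imaginary part. Our coatings add $\re\Sigma_{L,R}$ to the end blocks and have $\mathbf W_{L,R}=(-2\im\Sigma_{L,R})^{1/2}$. For $\nu=1$ we get $\Sigma_R=-ip^2$, so the right face is bare. In that case the coating realizes the matching condition of Ref.~\cite{Hor}.

The resolvent $\bG(0)$ exists, since a null vector would vanish on slice $1$ and then on all slices. By construction
\[
(-H-\Sigma_L-\Sigma_R)\phi_n=\mathbf W_La_n,\qquad a_n=i\mathbf W_L^*\phi_n ,
\]
and the $a_n$ are orthonormal. The reflection matrix $\mathsf r(E)=1-i\mathbf W_L^*\bG(E)\mathbf W_L$ thus satisfies $\mathsf r(0)a_n=0$. The resolvent identity gives $\mathsf r(E)a_n=iE\,\mathbf W_L^*\bG(E)\phi_n$. By the second sum rule in Eq.~(\ref{sum}),
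\[
\frac1B\int_{-B/2}^{B/2}\|\mathsf r(E)a_n\|^2\,dE\le\frac{\pi B}2\,\|\phi_n\|^2 .
\]
Now $g_c=\sum_n(1-\|\mathsf ra_n\|^2)$, and every term is nonnegative. Using Eq.~(\ref{stored}) and putting $\gamma=(E_c/CB)^\nu$ with a suitable $C\ge1$, we obtain for every $B>0$
\begin{equation}
\bar g_\nu(B)\ge\sum_n\big(1-(\gamma T_n)^{-1/\nu}\big)_+
=\int_1^\infty\cN(\gamma/y)\,\frac{dy}{\nu\,y^{1+1/\nu}} .
\label{lower}
\end{equation}
For $2\le L\le cK$, Eq.~(\ref{count}) gives $\cN(\gamma/y)\ge g[\frac12\ln(\gamma/y)-C(1+L^3/K^2)]$ when $y\le\gamma$. For $y>\gamma$ the same inequality is trivial. The measure in Eq.~(\ref{lower}) has total mass $1$, and $\ln y$ has mean $\nu$. Since $\ln\gamma=\nu L-O(1)$, this proves the lower bound in Eq.~(\ref{sharp}), and with it part (b).

It remains to prove part (c). The upper bound follows from (a) for $L\le2$, after enlarging the band by at most a factor $e^2$. It follows from (b) for $2\le L\le cK$, and from $g_c\le N$ beyond that. For the lower bound, the bare wire gives $g/2$ by Lemma \ref{inputs}(iii). After decreasing $c$, part (b) gives $g(L/4-C)$ for $2\le L\le cK$. At $L=cK$ this is of order $N$, and the bound (\ref{lower}) only grows as $B$ decreases further. \qed

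\section{Conclusions}
\label{concl}

For the Gaussian wire at large $N$, the Thouless energy marks the limit of what resonances at the leads can do. Averaged over any band at least as wide as $E_c$, the conductance stays below a constant times $g$, even if the resonances are tuned to the disorder. In this sense the expectation of Ref.~\cite{EKW} for long samples survives tuning. For narrower bands it does not, but the gain is only logarithmic. In the range of Eq.~(\ref{law}), each factor $e^2$ given up in bandwidth buys, to leading order, one more $g$ per coated face. By Theorem \ref{T2}(c), transmitting a fixed fraction of the flux in all $N$ channels requires a band that is exponentially narrow in the length of the wire.

The coating that attains the leading term is a frequency--independent mirror, which makes the sample itself act as the resonator. Adding any number of further resonant levels improves the result by at most $O(g\ln L+gL^3/K^2)$. Coating the second face doubles the leading term.

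Some questions remain open. We have not determined the best constant for wide bands, nor the term of order $\ln L$ in Eq.~(\ref{sharp}). Theorem \ref{T2} takes $N\to\infty$ at fixed length, so it says nothing about wires as long as the localization length. Theorem \ref{T1} holds for every $N$, but it assumes the diffusive bound (\ref{moment}) and concerns only the integral over all energies.

\begin{thebibliography}{99}
\bibitem{Tho} D. J. Thouless, Phys. Rev. Lett. {\bf 39}, 1167 (1977).
\bibitem{EKW} B. Elattari, V. Kagalovsky, and H. A. Weidenm\"uller, {\it The Effect of Resonances on Diffusive Scattering}, arXiv:cond-mat/9803115.
\bibitem{Alb} M. P. van Albada, B. A. van Tiggelen, A. Lagendijk, and A. Tip, Phys. Rev. Lett. {\bf 66}, 3132 (1991).
\bibitem{Hor} M. Horodynski, M. K\"uhmayer, C. Ferise, S. Rotter, and M. Davy, Nature {\bf 607}, 281 (2022); arXiv:2203.05429.
\bibitem{Fano} H. W. Bode, {\it Network Analysis and Feedback Amplifier Design} (Van Nostrand, New York, 1945); R. M. Fano, J. Franklin Inst. {\bf 249}, 57 and 139 (1950).
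\bibitem{Hel} J. W. Helton, IEEE Trans. Circuits Syst. {\bf 28}, 1125 (1981); D. Nie and B. M. Hochwald, IEEE Trans. Antennas Propag. {\bf 65}, 1081 (2017).
\bibitem{MM} O. D. Miller and F. Monticone, {\it Fundamental limits in photonics and electromagnetics: a tutorial}, arXiv:2605.24738.
\bibitem{Hsu} C. W. Hsu, A. Goetschy, Y. Bromberg, A. D. Stone, and H. Cao, Phys. Rev. Lett. {\bf 115}, 223901 (2015).
\bibitem{Che} \'E. Ch\'eron, S. F\'elix, and V. Pagneux, Phys. Rev. Lett. {\bf 122}, 125501 (2019).
\bibitem{BJLP} L. Bruneau, V. Jak\v si\'c, Y. Last, and C.-A. Pillet, Commun. Math. Phys. {\bf 338}, 347 (2015).
\bibitem{IWZ} S. Iida, H. A. Weidenm\"uller, and J. A. Zuk, Ann. Phys. (N.Y.) {\bf 200}, 219 (1990).
\bibitem{Dor} O. N. Dorokhov, Solid State Commun. {\bf 51}, 381 (1984).
\bibitem{Voi} D. Voiculescu, J. Operator Theory {\bf 2}, 3 (1979); {\it The condenser quasicentral modulus}, preprint (2021).
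\bibitem{Naz} Yu. V. Nazarov, Phys. Rev. Lett. {\bf 73}, 134 (1994).
\bibitem{EKN} L. Erd\H os, T. Kr\"uger, and Yu. Nemish, Ann. Henri Poincar\'e {\bf 22}, 4205 (2021).
\bibitem{Davy} M. Davy, Z. Shi, J. Park, C. Tian, and A. Z. Genack, Nat. Commun. {\bf 6}, 6893 (2015).
\bibitem{Sch} U. Haagerup and S. Thorbj{\o}rnsen, Ann. of Math. {\bf 162}, 711 (2005); H. Schultz, Probab. Theory Relat. Fields {\bf 131}, 261 (2005).
\bibitem{NS} P. Neu and R. Speicher, J. Stat. Phys. {\bf 80}, 1279 (1995); D. Shlyakhtenko, Int. Math. Res. Not. {\bf 1996}, 1013 (1996).
\end{thebibliography}

\end{document}
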